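\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\con}{\leftrightarrow}
\newcommand{\ncon}{\nleftrightarrow}

\title{Cavity Bounds Beyond the Independent Cascade Model:\\
the GHS and Simon inequalities for random-cluster\\
measures with $1\le q\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing bounds the activation probabilities of the Independent
Cascade (IC) model from above, and the bounds improve as messages remember a
longer history. Po\v{z}ar and Kr\'esz asked whether this hierarchy survives in
other probabilistic models, and which structural properties it needs.

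We settle the question for the random-cluster model on finite undirected
networks. This model reweights the IC live-edge distribution by a factor
$q\ge1$ for each independent cycle. Run for at least $n-1$ iterations on $n$
nodes, the hierarchy bounds the final activation probabilities on every
network if and only if $q\le2$. The main step is a Griffiths--Hurst--Sherman
inequality for all real $q\in[1,2]$. It follows from a criterion that only has
to be checked on networks without seeds.

For the same range of $q$ we prove the Simon inequality, as conjectured by
Grimmett in 2005, together with the Lebowitz and tree-graph inequalities. We
give two applications, again for $q\in[1,2]$. If every seed parameter is at
least $s>0$, the ball of radius $R$ determines the marginal of its center
within a factor $1+1/(sR)$, whatever the degrees. On every infinite,
connected, locally finite graph, the free and wired percolation thresholds
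coincide.
\end{abstract}

\section*{Abbreviations}

\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Abbr.} & \textbf{Meaning} & \textbf{Abbr.} & \textbf{Meaning}\\
\midrule
IC  & Independent Cascade         & DMP & Dynamic Message Passing\\
FKG & Fortuin--Kasteleyn--Ginibre & GHS & Griffiths--Hurst--Sherman\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

Message passing estimates the marginals of a network model without sampling.
It is exact on trees. On networks with loops, even the sign of its error is
usually unknown. The Independent Cascade (IC) model is an exception, because
there Dynamic Message Passing (DMP) never underestimates \cite{KN,LS}.
Po\v{z}ar and Kr\'esz \cite{PK} extended this fact to a hierarchy in which each
message excludes the last $h$ nodes it has visited, and proved that the
resulting upper bounds decrease with $h$. They then asked whether the same
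holds in other probabilistic models. As possible sufficient conditions they
suggested a monotone local update, positive dependence, and monotonicity
under the deletion of routes.

The random-cluster model \cite{FK,Gbook} is a natural test of this proposal.
It keeps the live-edge description of a cascade but makes the edges
dependent, through one parameter $q$. It is the undirected IC model at $q=1$,
it represents the ferromagnetic Ising model at $q=2$, and it has all three
suggested properties for every $q\ge1$.

The question then meets an older one. Cavity bounds are \emph{upper} bounds on
connection probabilities. Such bounds come from independence at $q=1$ and from
spin symmetry at $q=2$, and neither is available in between. The basic example
is the Simon inequality: if a set $W$ separates $x$ from $z$, then
\begin{equation}\label{eq:simon}
\Pr[x\con z]\le\sum_{y\in W}\Pr[x\con y]\,\Pr[y\con z].
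\end{equation}
It is classical at $q=1$ and $q=2$ \cite{Ham,Simon}. Grimmett
\cite[Section~5]{Gflows} conjectured it for all $q\in[1,2]$.

We prove the following.
\begin{itemize}
\item For $q\in[1,2]$, activation probabilities and their log-odds have
diminishing returns in the seed fields (Theorem~\ref{thm:ghs}). This extends
the GHS inequality, and it follows from a general criterion for binary models
(Theorem~\ref{thm:criterion}).
\item Among $q\ge1$, the cavity hierarchy bounds the final marginals on all
finite undirected networks exactly when $q\le2$ (Theorem~\ref{thm:hierarchy}).
In particular, the three suggested properties are not sufficient.
\item Grimmett's conjecture is true (Theorem~\ref{thm:simon}). The Lebowitz
and tree-graph inequalities also hold for $q\in[1,2]$
(Theorem~\ref{thm:further}).
\item For $q\in[1,2]$ and seed parameters bounded away from zero, a hierarchy
of local upper bounds converges to the exact marginal at a rate that does not
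depend on the network (Theorem~\ref{thm:local}).
\item For $q\in[1,2]$, the free and wired thresholds agree on every infinite,
connected, locally finite graph (Theorem~\ref{thm:threshold}).
\end{itemize}

Section~\ref{sec:formulation} defines the model. Section~\ref{sec:view}
explains the difficulty, reviews earlier results and writes down the
hierarchy. Section~\ref{sec:new} states the new inequalities, and
Section~\ref{sec:results} applies them. Sections~\ref{sec:discussion}
and~\ref{sec:conclusion} discuss their scope. All proofs are in the
appendices.

\section{Problem Formulation}\label{sec:formulation}

\subsection{Networks and the Random-Cluster Model}

A \emph{network} $G$ is a finite undirected multigraph with a parameter
$p_e\in[0,1]$ on each edge. For a set $\omega$ of \emph{live} edges, let
$k(\omega)$ be the number of connected components, called clusters, and let
$c(\omega)=|\omega|-|V(G)|+k(\omega)$ be the number of independent cycles.
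For $q\ge1$ define
\begin{equation}\label{eq:measure}
\Pr\nolimits_G[\omega]\ \propto\ q^{c(\omega)}
\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e).
\end{equation}
With $w_e=qp_e/(1-p_e)$, this is the usual random-cluster weight
$q^{k(\omega)}\prod_{e\in\omega}w_e$. In our parametrization a bridge is live
with probability $p_e$, whatever the value of $q$.

We write $x\con y$ if $x$ and $y$ lie in the same cluster, and
$\tau_G(x,y)=\Pr_G[x\con y]$. Throughout,
\begin{equation}\label{eq:J}
r=q-1,\qquad J(a)=\log\frac{1+ra}{1-a},\qquad
a\oplus b=\frac{a+b+(q-2)ab}{1+rab}.
\end{equation}
The function $J$ is increasing and $J(a\oplus b)=J(a)+J(b)$. Hence $\oplus$
is associative, commutative and nondecreasing on $[0,1]$, with neutral element
$0$. The \emph{coupling} of an edge is $\beta_e=J(p_e)=\log(1+w_e)$.

We use three standard facts \cite[Chapter~3]{Gbook}.
\begin{enumerate}
\item[(F1)] Conditioning a non-loop edge $e$ to be closed gives the measure of
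$G-e$. Conditioning it to be live gives the measure of the contraction $G/e$.
Loops are independent of the other edges and may be discarded.
\item[(F2)] Increasing events are positively correlated (the FKG inequality),
and their probabilities are nondecreasing in every $p_e$. Thus deleting edges
cannot raise these probabilities, and identifying vertices cannot lower them.
Each edge $e$ is live with probability at least $p_e$.
\item[(F3)] Let $G$ be the union of edge-disjoint networks $G_1$ and $G_2$. If
they share at most one vertex, then $\Pr_G$ is the product of their measures.
If they share exactly two vertices $a,b$, then
$\tau_G(a,b)=\tau_{G_1}(a,b)\oplus\tau_{G_2}(a,b)$. Parallel edges can be
merged by adding their couplings.
\end{enumerate}

\subsection{Seeds and Marginal Activation Probabilities}

An \emph{instance} is a network with a distinguished vertex $g$, the
\emph{source}. The other vertices are the \emph{nodes}. They form a set $V$ of
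size $n$, and $N(u)$ denotes the set of nodes adjacent to $u$. The
\emph{field} $\lambda_u$ is the total coupling of the edges between $g$ and
$u$, and $p_u=J^{-1}(\lambda_u)$ is the \emph{seed parameter} of $u$. The
activation probability of $u$ is
\[
\theta_u=\theta_u(G)=\tau_G(u,g).
\]
We write $G^A$ for the instance in which the nodes of $A$ are identified with
$g$, and $G^u$ for $G^{\{u\}}$. This is the same as making these nodes
deterministic seeds.

At $q=1$, $\theta_u$ is the final IC marginal with symmetric edge
probabilities and independent seeds. At $q=2$, it is the magnetization of a
ferromagnetic Ising model with nonnegative external fields.

\section{A Unified View of Cavity Bounds}\label{sec:view}

\subsection{Main Challenges}

A cavity approximation removes a node $u$, computes the marginals of its
neighbors in $G-u$, and combines them as if they were independent. In the IC
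model, restoring $u$ does not affect the other edges. The only error then
comes from positive correlation between the neighbors, and it has a fixed
sign.

For $q>1$ there is a second effect. Restoring $u$ closes cycles through its
neighbors, and \eqref{eq:measure} rewards those cycles. This raises connection
probabilities throughout the network, so the two effects compete. The FKG
inequality cannot decide between them, since it holds for all $q\ge1$ while
the outcome changes at $q=2$.

\subsection{Existing Results}

At $q=1$, upper bounds follow from independence, the Harris inequality and the
van den Berg--Kesten inequality \cite{BK}. They include the message-passing
bounds of \cite{KN,AKL,LS,PK}, Hammersley's form of \eqref{eq:simon}
\cite{Ham}, and the tree-graph inequality \cite{AN}. Submodularity in the seed
set is due to Kempe, Kleinberg and Tardos \cite{KKT}, and its logarithmic form
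to van den Berg and Kahn \cite{BKahn}.

At $q=2$, the corresponding results are Fisher's self-avoiding-walk bound
\cite{Fisher} and the inequalities of Griffiths, Hurst and Sherman \cite{GHS},
Lebowitz \cite{Leb}, Simon \cite{Simon} and Lieb \cite{Lieb}.

Recent preprints treat other aspects of non-integer $q$: a connection
inequality for all $q\ge1$ \cite{JLS}, continuity of the phase transition for
$1<q<2$ \cite{Cont}, and the model on locally tree-like graphs \cite{Tree}. To
our knowledge, the inequalities of Section~\ref{sec:new} have not appeared for
$1<q<2$. Appendix~\ref{app:related} identifies the earlier ideas used in our
proofs.

\subsection{A Common Recursion}

Merge parallel edges. For a tuple $H$ of nodes, let $[H]_h$ consist of its
last $h$ entries, or of all entries if there are fewer. For an order $h\ge0$,
set $\hat p^{(h)}_{u\to H}(0)=p_u$ and
\begin{equation}\label{eq:dmp}
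\hat p^{(h)}_{u\to H}(t)
=p_u\oplus\bigoplus_{v\in N(u)\setminus H}
\Bigl(p_{uv}\,\hat p^{(h)}_{v\to[H,u]_h}(t-1)\Bigr),
\qquad
\hat p^{(h)}_u(t)=\hat p^{(h)}_{u\to\emptyset}(t).
\end{equation}
At $q=1$ the operation $\oplus$ is noisy-OR, and \eqref{eq:dmp} is order-$h$
DMP as defined in \cite{PK}. In the taxonomy of that paper, changing $q$
changes only the aggregation rule. For $h=1$, \eqref{eq:dmp} is belief
propagation for the random-cluster model. When $q>1$, the index $t$ counts
iterations and is not a diffusion time.

\section{New Inequalities}\label{sec:new}

\subsection{A Criterion That Needs No Seeds}

For a law $\mu$ of spins $\sigma\in\{0,1\}^U$ and $\lambda\in[0,\infty)^U$,
let $\mu^\lambda(\sigma)\propto\mu(\sigma)\exp(\sum_v\lambda_v\sigma_v)$. We
call a collection of strictly positive laws $\mu_U$ on $\{0,1\}^U$, one for
each subset $U$ of a finite set, a \emph{cavity family} if it has two
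properties.
\begin{enumerate}
\item[(C1)] For $u\in U$, the law of the other spins under
$\mu_U(\,\cdot\mid\sigma_u=1)$ is $\mu_{U\setminus\{u\}}^{b}$ for some
$b\ge0$.
\item[(C2)] $\Cov(\sigma_x,\sigma_y)\ge0$ under every $\mu_U^\lambda$ with
$\lambda\ge0$.
\end{enumerate}
Let $\kappa(x,y,z)=\E[(\sigma_x-\E\sigma_x)(\sigma_y-\E\sigma_y)
(\sigma_z-\E\sigma_z)]$. We consider two inequalities, each required for all
$x,y,z\in U$, not necessarily distinct:
\begin{align}
\kappa(x,y,z)&\le0,\label{eq:skew}\\
\Cov(\sigma_y,\sigma_z\mid\sigma_x=1)&\le
\Cov(\sigma_y,\sigma_z\mid\sigma_x=0).\label{eq:cond}
\end{align}

\begin{theorem}[Seedless criterion]\label{thm:criterion}
Let $(\mu_U)$ be a cavity family.
\begin{enumerate}
\item[(a)] If every $\mu_U$ satisfies \eqref{eq:skew}, then so does every
$\mu_U^\lambda$ with $\lambda\ge0$.
\item[(b)] If every $\mu_U$ satisfies both \eqref{eq:skew} and
\eqref{eq:cond}, then so does every $\mu_U^\lambda$ with $\lambda\ge0$.
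\end{enumerate}
\end{theorem}

The idea is that a positive field at one node produces a mixture of two
simpler laws, one without that field and one with the node fixed to $1$. By
induction, the third cumulant is convex along this mixture and nonpositive at
both ends. The proof is in Appendix~\ref{app:criterion}.

\subsection{Diminishing Returns}

The random-cluster model gives a cavity family. Without seeds, both hypotheses
of Theorem~\ref{thm:criterion} reduce to the sign of $2-q$.

\begin{theorem}[GHS inequality]\label{thm:ghs}
Let $1\le q\le2$. In every instance with finite fields, and for all nodes
$x,y,z$, not necessarily distinct,
\[
\frac{\partial^2\theta_x}{\partial\lambda_y\,\partial\lambda_z}\le0
\qquad\text{and}\qquad
\frac{\partial^2J(\theta_x)}{\partial\lambda_y\,\partial\lambda_z}\le0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ghs}. Sending fields to infinity shows that
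$A\mapsto\theta_x(G^A)$ is submodular. The expected spread therefore keeps the
property on which greedy influence maximization relies. In particular,
\begin{equation}\label{eq:sub}
\theta_x(G^A)-\theta_x(G)\le\sum_{y\in A}\bigl(\theta_x(G^y)-\theta_x(G)\bigr).
\end{equation}

\subsection{Higher-Order Message Passing}

Any vertex may serve as the source. If we choose the node being updated, its
edges become fields, and the second inequality of Theorem~\ref{thm:ghs}
separates their contributions. For $q\in[1,2]$ this gives the cavity
inequality
\begin{equation}\label{eq:cavity}
\theta_u(G)\le p_u\oplus\bigoplus_{v\in N(u)}\bigl(p_{uv}\,\theta_v(G-u)\bigr).
\end{equation}

\begin{theorem}[Range of validity of the hierarchy]\label{thm:hierarchy}
If $1\le q\le2$, then for every instance with $n$ nodes, every node $u$, every
$T\ge n-1$ and all $h_1\ge h_2\ge0$,
\[
\theta_u\le\hat p^{(h_1)}_u(T)\le\hat p^{(h_2)}_u(T).
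\]
If $q>2$, there is an instance whose nodes form a four-cycle, with a node $x$
such that $\theta_x>\hat p^{(h)}_x(T)$ for all $h\ge1$ and $T\ge0$.
\end{theorem}

Inequality \eqref{eq:cavity} and the theorem are proved in
Appendix~\ref{app:hierarchy}.

\subsection{The Simon Inequality and Related Bounds}

A set $W$ \emph{separates} $x$ from $z$ if it contains neither of them and
meets every path between them.

\begin{theorem}[Simon inequality]\label{thm:simon}
Let $1\le q\le2$, and let $W$ separate $x$ from $z$ in a network $G$. For
$y\in W$, let $F_y$ be the event that some live path from $x$ to $y$ meets $W$
only at $y$. Then
\[
\tau_G(x,z)\le\sum_{y\in W}\Pr\nolimits_G[F_y]\,\tau_G(y,z)
\le\sum_{y\in W}\tau_G(x,y)\,\tau_G(y,z).
\]
\end{theorem}

\begin{theorem}[Deletion, Lebowitz and tree-graph inequalities]
\label{thm:further}
Let $1\le q\le2$, let $x,y,z$ be vertices of a network $G$, and write
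$\tau=\tau_G$.
\begin{enumerate}
\item[(a)] For every vertex $b\notin\{x,y\}$,
\[
\tau(x,y)\le\tau_{G-b}(x,y)+\tau(x,b)\,\tau(b,y).
\]
\item[(b)] For every edge $e=uv$ with $p_e<1$,
\[
q\,\frac{\partial\tau(x,y)}{\partial\beta_e}
\le\tau(x,u)\,\tau(v,y)+\tau(x,v)\,\tau(u,y).
\]
\item[(c)]
$\displaystyle
\Pr\nolimits_G[x\con y,\ x\con z]\le\sum_{u\in V(G)}\tau(x,u)\,\tau(u,y)\,\tau(u,z).$
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:simon}.

\section{Results on Accuracy and Thresholds}\label{sec:results}

\subsection{A Convergent Hierarchy}

A longer history does not make \eqref{eq:dmp} exact, because incoming branches
are still treated as independent. A hierarchy based on balls does converge.
Fix a node $x$, let $S_R$ be the set of nodes at distance exactly $R$ from $x$
in $G-g$, and put
\[
\theta_x^{[R]}=\theta_x(G^{S_R}).
\]
By (F3), this number depends only on the ball of radius $R$ around $x$.

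\begin{theorem}[Network-independent error bound]\label{thm:local}
Let $1\le q\le2$, and suppose that $p_u\ge s>0$ for every node $u$. Then for
all $R\ge1$,
\[
\theta_x\le\theta_x^{[R+1]}\le\theta_x^{[R]}\le\Bigl(1+\frac1{sR}\Bigr)\theta_x .
\]
If the ball of radius $R$ around $x$ induces a tree in $G-g$, then also
$\theta_x\le\hat p^{(h)}_x(T)\le\theta_x^{[R]}$ for all $h\ge1$ and $T\ge n-1$.
\end{theorem}

No assumption is made on degrees or edge parameters. For fixed maximum degree,
$s$ and $\varepsilon$, enumeration inside each ball gives all marginals to
relative error $\varepsilon$ in $O(n)$ arithmetic operations. The constant can
be doubly exponential in $1/(s\varepsilon)$.

\subsection{The Percolation Threshold}

Let $\mathbb G$ be an infinite, connected, locally finite graph with a vertex
$o$, and give every edge the parameter $p$. Let $\Lambda_m$ be the ball of
radius $m$ around $o$. For a finite set $S\ni o$, let $\mathbb G_S$ be the
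instance obtained by identifying all vertices outside $S$ into a source. The
wired and free percolation probabilities are
\[
\theta^{\mathrm w}(p)=\inf_S\theta_o(\mathbb G_S),\qquad
\theta^{\mathrm f}(p)=\lim_{m\to\infty}\lim_{M\to\infty}
\Pr\nolimits_{\mathbb G[\Lambda_M]}[o\con\Lambda_M\setminus\Lambda_m].
\]
The thresholds $p_c^{\mathrm w}$ and $p_c^{\mathrm f}$ are the suprema of the
values of $p$ at which these probabilities vanish. Define
\[
\Phi_p(S)=\sum_{uv\in E(\mathbb G):\ u\in S,\ v\notin S}
p\,\tau_{\mathbb G[S]}(o,u),
\qquad
\varphi(p)=\inf_S\Phi_p(S).
\]

\begin{theorem}[Equality of thresholds]\label{thm:threshold}
For $1\le q\le2$ and every infinite, connected, locally finite graph,
\[
p_c^{\mathrm w}=p_c^{\mathrm f}=\sup\{p:\varphi(p)=0\}.
\]
\end{theorem}

The theorem assumes neither symmetry nor amenability. The condition $q\le2$ is
necessary, since $p_c^{\mathrm w}<p_c^{\mathrm f}$ on regular trees of degree
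at least three whenever $q>2$ \cite{Hag}. Theorems~\ref{thm:local}
and~\ref{thm:threshold} are proved in Appendix~\ref{app:results}.

\section{Discussion}\label{sec:discussion}

\subsection{Which Structural Properties Matter}

The ordering in \cite{PK} consists of two statements. The comparison between
orders needs only a monotone update, and it holds for every $q\ge1$. The
comparison with the exact marginal needs more. In the random-cluster family it
holds exactly when the aggregation rule is subadditive, that is, when
$a\oplus b\le a+b$ for all $a,b$. If two weak routes reinforce each other by
more than their sum, a single loop defeats the bound. If they do not, no
network defeats it.

Theorem~\ref{thm:criterion} is the part of the argument that applies to other
binary models. The step from diminishing returns to \eqref{eq:cavity} also
uses the symmetry between the source and the nodes.

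\subsection{Limitations and Future Work}

Our results concern undirected networks and final marginals. At $q=1$ they do
not contain the directed, finite-horizon theorem of \cite{PK}. The rate in
Theorem~\ref{thm:local} is not optimal at $q=1$, where it is geometric, and we
do not know the optimal rate for $1<q<2$.

Theorem~\ref{thm:simon} restricts the path in the first factor to the part of
the network enclosed by $W$, but it evaluates that factor under the measure of
the whole network. Lieb's refinement for the Ising model \cite{Lieb} uses the
measure of the enclosed part alone. We do not prove this refinement for
$1<q<2$. Finally, our proofs use the FKG inequality and say nothing about
$q<1$.

\section{Conclusion}\label{sec:conclusion}

The cavity hierarchy of the IC model does not depend on independent edges.
Within the random-cluster family with $q\ge1$, it gives upper bounds on all
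finite undirected networks precisely for $q\le2$. The underlying reason is a
GHS inequality that can be verified without seeds and then extended one field
at a time. The same inequality proves Grimmett's conjecture and gives the
interval $1<q<2$ several of the upper bounds known at its endpoints.

\appendix

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

\paragraph{One field as a mixture.}
Let $\nu$ be a law of spins with $m=\E_\nu\sigma_u>0$, and put
\[
\nu_\pi=(1-\pi)\nu+\pi\,\nu(\,\cdot\mid\sigma_u=1),\qquad0\le\pi\le1 .
\]
We have $e^{\lambda_u\sigma_u}=1+w\sigma_u$ with $w=e^{\lambda_u}-1$. Tilting
$\nu$ by this factor therefore gives $\nu_\pi$ with
\begin{equation}\label{eq:pi}
\pi=\frac{wm}{1+wm}.
\end{equation}
For every function $f$, the mean of $f$ under $\nu_\pi$ is affine in $\pi$,
with slope $\Cov_\nu(f,\sigma_u)/m$. Let $m_y(\pi)$ be the mean of $\sigma_y$
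and $d_y=\Cov_\nu(\sigma_y,\sigma_u)/m$ its slope. The covariance
$c_{yz}(\pi)$ of $\sigma_y$ and $\sigma_z$ satisfies
\begin{equation}\label{eq:cov}
c_{yz}(\pi)=(1-\pi)c_{yz}(0)+\pi c_{yz}(1)+\pi(1-\pi)d_yd_z,
\qquad
c_{yz}'(0)=\frac{\kappa_\nu(y,z,u)}{m}.
\end{equation}
A concave function with nonpositive initial slope is nonincreasing. Hence
\begin{equation}\label{eq:star}
d_y,d_z\ge0\ \text{ and }\ \kappa_\nu(y,z,u)\le0
\quad\Longrightarrow\quad c_{yz}'\le0\ \text{ on }[0,1].
\end{equation}
Under $\nu_\pi$,
\[
\kappa(x,y,z)=\E[\sigma_x\sigma_y\sigma_z]
-m_xc_{yz}-m_yc_{xz}-m_zc_{xy}-m_xm_ym_z .
\]
Differentiate twice in $\pi$, using $c_{yz}''=-2d_yd_z$. The terms of the form
$m_xd_yd_z$ cancel, which leaves
\begin{equation}\label{eq:kappa}
\kappa(x,y,z)''=-2\bigl(d_xc_{yz}'+d_yc_{xz}'+d_zc_{xy}'\bigr).
\end{equation}

We prove both parts by induction on $|U|$ and, for fixed $U$, on the number of
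nonzero coordinates of $\lambda$. The case $\lambda=0$ is the hypothesis. By
(C1), conditioning any $\mu_U^\lambda$ on $\sigma_u=1$ gives a nonnegative
tilt of $\mu_{U\setminus\{u\}}$ on the other spins. Covariances and third
cumulants that involve a fixed spin vanish.

\begin{proof}[Proof of (a)]
Choose $u$ with $\lambda_u>0$, and let $\nu$ be the law obtained by setting
$\lambda_u=0$. By induction, \eqref{eq:skew} holds for $\nu_0=\nu$ and for
$\nu_1$. By (C2), all the slopes $d_y$ are nonnegative. By \eqref{eq:star},
every covariance is nonincreasing in $\pi$. Equation \eqref{eq:kappa} now
shows that $\kappa(x,y,z)$ is convex in $\pi$. It is nonpositive at $0$ and at
$1$, and hence at the value \eqref{eq:pi}.
\end{proof}

\begin{proof}[Proof of (b)]
Part (a) gives \eqref{eq:skew} for all $U$ and $\lambda$, so only
\eqref{eq:cond} remains. Its two sides do not depend on $\lambda_x$. We may
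therefore assume that $\lambda_x=0$, and choose $u\ne x$ with $\lambda_u>0$.
Let $\nu$ be the law obtained by setting $\lambda_u=0$, and let
$\nu^i=\nu(\,\cdot\mid\sigma_x=i)$ for $i=0,1$. Apply the mixture calculation
to each $\nu^i$, and mark the resulting quantities with a superscript $i$. We
must show that
\[
c^1_{yz}(\pi^1)\le c^0_{yz}(\pi^0).
\]

Strict positivity and (C2) give $0<m^0\le m^1$, so $\pi^0\le\pi^1$. On
$U\setminus\{x\}$, the law $\nu^1$ is a nonnegative tilt of
$\mu_{U\setminus\{x\}}$. Thus $d^1_y,d^1_z\ge0$ by (C2), and $c^1_{yz}$ is
nonincreasing by part (a) and \eqref{eq:star}.

The induction hypothesis for $\nu$, applied to the triple $(x,y,u)$, gives
\[
d^0_y=\frac{\Cov_{\nu^0}(\sigma_y,\sigma_u)}{m^0}
\ge\frac{\Cov_{\nu^1}(\sigma_y,\sigma_u)}{m^1}=d^1_y\ge0,
\]
and likewise $d^0_z\ge d^1_z\ge0$. The induction hypothesis for $\nu$ and for
$\nu(\,\cdot\mid\sigma_u=1)$ also gives $c^0_{yz}\ge c^1_{yz}$ at $\pi=0$ and
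at $\pi=1$. By \eqref{eq:cov}, $c^0_{yz}\ge c^1_{yz}$ on all of $[0,1]$.
Therefore
\[
c^1_{yz}(\pi^1)\le c^1_{yz}(\pi^0)\le c^0_{yz}(\pi^0).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:ghs}}\label{app:ghs}

Probabilities under \eqref{eq:measure} are rational functions of $q$ and the
$p_e$, with a positive denominator, and $\theta_x<1$ when the fields are
finite. By continuity, it suffices to prove each of our non-strict
inequalities for finite networks when $q>1$ and all $p_e<1$. We make this
assumption in their proofs.

\begin{proof}
Given $\omega$, assign spin $1$ to the cluster of $g$. Independently assign
each other cluster spin $1$ with probability $\rho=1/q$, and spin $0$
otherwise. Write $I_x=\one[x\con g]$. Conditioning on $\omega$ gives
\begin{equation}\label{eq:moments}
\E\sigma_x=\frac{1+r\theta_x}{q},\qquad
\Cov(\sigma_y,\sigma_z)=\frac{r}{q^2}\,C_{yz},
\end{equation}
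where
\begin{equation}\label{eq:C}
C_{yz}=\Pr[y\con z,\ y\ncon g]+r\Cov(I_y,I_z).
\end{equation}
By (F2), $C_{yz}\ge0$.

A compatible pair $(\omega,\sigma)$ has weight proportional to
$r^{k_0}\prod_{e\in\omega}w_e$, where $k_0$ is the number of clusters with
spin $0$. Let $D(\sigma)$ be the set of nodes with spin $0$. Summing over
$\omega$ shows that the law of $\sigma$ is proportional to
\begin{equation}\label{eq:spinlaw}
\exp\Bigl(\sum_{v\in V}\lambda_v\sigma_v
+\sum_{e=uv\in E(G-g)}\beta_e\sigma_u\sigma_v\Bigr)\,
Z_r\bigl(G[D(\sigma)]\bigr),
\end{equation}
where $Z_r(H)=\sum_{\omega\subseteq E(H)}r^{k(\omega)}\prod_{e\in\omega}w_e>0$.

For $U\subseteq V$, let $\mu_U$ be this spin law for $G[U]$ with an isolated
source. By \eqref{eq:spinlaw}, adding source edges with fields $\lambda$ gives
$\mu_U^\lambda$, so (C2) follows from \eqref{eq:moments}. Setting $\sigma_u=1$
in \eqref{eq:spinlaw} turns each coupling $\beta_{uv}$ into a nonnegative
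field at $v$, and the factor $Z_r$ does not involve $u$. This proves (C1).

It remains to check the two inequalities for $\mu_U$. Given $\omega$, every
spin has mean $\rho$, and spins in different clusters are independent. Since
$\rho\ge1/2$,
\[
\kappa(x,y,z)=\rho(1-\rho)(1-2\rho)\Pr[x\con y,\ x\con z]\le0 .
\]
Next, $\sigma_x$ is independent of $\omega$. Given $\omega$ and $\sigma_x=i$,
the mean of $\sigma_y$ is $\rho+(i-\rho)\one[x\con y]$. The covariance of
$\sigma_y$ and $\sigma_z$ under the same conditioning is
$\rho(1-\rho)\one[y\con z,\ y\ncon x]$, which does not depend on $i$. The law
of total covariance therefore gives
\begin{align*}
&\Cov(\sigma_y,\sigma_z\mid\sigma_x=0)-\Cov(\sigma_y,\sigma_z\mid\sigma_x=1)\\
&\qquad=\bigl(\rho^2-(1-\rho)^2\bigr)\Cov\bigl(\one[x\con y],\one[x\con z]\bigr).
\end{align*}
The first factor is $(2-q)/q\ge0$, and the second is nonnegative by (F2).

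Theorem~\ref{thm:criterion} now gives \eqref{eq:skew} and \eqref{eq:cond} for
all fields. The mixed derivative of $\E\sigma_x$ in $\lambda_y$ and
$\lambda_z$ is $\kappa(x,y,z)$, which proves the first claim. By
\eqref{eq:moments},
\[
J(\theta_x)=\log r+\log\frac{\Pr[\sigma_x=1]}{\Pr[\sigma_x=0]} .
\]
The mixed derivative of this expression is the left side of \eqref{eq:cond}
minus the right side. This proves the second claim.
\end{proof}

\paragraph{Consequences used below.}
If all second partial derivatives of a function $F$ on $[0,\infty)^V$ are
nonpositive, then its gradient is coordinatewise nonincreasing. Hence, for
$\lambda,a_1,\dots,a_j\ge0$,
\begin{equation}\label{eq:dr}
F\Bigl(\lambda+\sum_ia_i\Bigr)-F(\lambda)
\le\sum_i\bigl(F(\lambda+a_i)-F(\lambda)\bigr),
\qquad
\lambda\cdot\nabla F(\lambda)\le F(\lambda)-F(0).
\end{equation}
Inequality \eqref{eq:sub} is a limit of the first inequality with
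$F=\theta_x$.

Identifying a node $z$ with $g$ raises $c(\omega)$ by $I_z$. Thus the measure
of $G^z$ is the measure of $G$ tilted by $1+rI_z$. After the identification,
the indicator that $y$ is active becomes $I_y+\one[y\con z,\ y\ncon g]$.
Together with \eqref{eq:moments}, this gives, for nodes $y$ and $z$,
\begin{equation}\label{eq:response}
C_{yz}=(1+r\theta_z)\bigl(\theta_y(G^z)-\theta_y(G)\bigr)
=q\,\frac{\partial\theta_y}{\partial\lambda_z}.
\end{equation}
By Theorem~\ref{thm:ghs}, $C_{yz}$ is nonincreasing in every field. Comparing
with zero fields gives
\begin{equation}\label{eq:Cbound}
0\le\theta_y(G^z)-\theta_y(G)\le C_{yz}\le\tau_{G-g}(y,z).
\end{equation}
We also use $\theta_g=1$ and $G^g=G$. If $y$ or $z$ equals $g$, then
\eqref{eq:C} gives $C_{yz}=0$, and the first identity in \eqref{eq:response}
still holds.

\section{Proof of Theorem~\ref{thm:hierarchy}}\label{app:hierarchy}

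\paragraph{The cavity inequality.}
Let $q\le2$, and let $a\ne b$ be vertices of a network $G$. Regard $a$ as the
source and put $F(\lambda)=J(\theta_b)$, so that $F(0)=0$. The field vector is
a sum of one contribution from each edge $e=av$. If only this edge is kept at
$a$, then (F3) gives $\theta_b=p_e\,\tau_{G-a}(v,b)$. By
Theorem~\ref{thm:ghs} and \eqref{eq:dr},
\begin{equation}\label{eq:twoterminal}
\tau_G(a,b)\le\bigoplus_{e=av}\bigl(p_e\,\tau_{G-a}(v,b)\bigr).
\end{equation}
Taking $a=u$ and $b=g$ gives \eqref{eq:cavity}.

\paragraph{Comparison with the exact marginal.}
Let $q\le2$ and fix $h$. We claim that for every tuple $H$ of distinct nodes
and every node $u\notin H$,
\[
n-|H|\le t+1\quad\Longrightarrow\quad
\theta_u(G-H)\le\hat p^{(h)}_{u\to[H]_h}(t).
\]
If $t=0$, then $u$ is the only remaining node and both sides equal $p_u$. For
$t\ge1$, apply \eqref{eq:cavity} in $G-H$ and then the claim at $t-1$:
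\[
\theta_u(G-H)\le p_u\oplus\bigoplus_{v\in N(u)\setminus H}
\Bigl(p_{uv}\,\hat p^{(h)}_{v\to[H,u]_h}(t-1)\Bigr).
\]
We have $[H,u]_h=[[H]_h,u]_h$. Extending the range of $v$ to
$N(u)\setminus[H]_h$ cannot decrease the right side, and it produces
$\hat p^{(h)}_{u\to[H]_h}(t)$. This proves the claim. The choice
$H=\emptyset$ gives $\theta_u\le\hat p^{(h)}_u(T)$ for $T\ge n-1$.

\paragraph{Comparison between orders.}
Let $q\ge1$ and $h_1\ge h_2$. We claim that for every tuple $H$ and node $u$,
\[
\hat p^{(h_1)}_{u\to[H]_{h_1}}(t)\le\hat p^{(h_2)}_{u\to[H]_{h_2}}(t).
\]
The two sides agree at $t=0$. For $t\ge1$, every neighbor used by the left
update is also used by the right update. By induction, applied to $(H,u)$, its
incoming message on the left is no larger than on the right. Monotonicity of
$\oplus$ proves the claim.

\paragraph{Failure for $q>2$.}
Take the cycle $x,a,z,b$ with all four edge parameters equal to $\varepsilon$.
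Set $p_z=\varepsilon$ and $p_x=p_a=p_b=0$. By (F3),
\[
\theta_x=\varepsilon\,(\varepsilon^2\oplus\varepsilon^2)
=2\varepsilon^3+(q-2)\varepsilon^5+O(\varepsilon^7).
\]
Put $Y=\varepsilon+2\varepsilon^5$. For small $\varepsilon$,
\[
\varepsilon\oplus(\varepsilon^4Y)
\le\varepsilon+\varepsilon^4Y\bigl(1+(q-2)\varepsilon\bigr)\le Y .
\]
By induction on $t$, the order-one messages along $z\to a$, $a\to x$,
$x\to b$ and $b\to z$ are at most $Y$, $\varepsilon Y$, $\varepsilon^2Y$ and
$\varepsilon^3Y$, respectively. The same holds in the opposite direction.
Using the comparison between orders, we obtain for all $h\ge1$ and $T\ge0$
\[
\hat p^{(h)}_x(T)\le(\varepsilon^2Y)\oplus(\varepsilon^2Y)
=2\varepsilon^3+O(\varepsilon^6).
\]
This bound does not depend on $h$ or $T$, and it is smaller than $\theta_x$
when $\varepsilon$ is small enough. \qed

\section{Proofs of Theorems~\ref{thm:simon} and~\ref{thm:further}}
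\label{app:simon}

\begin{proof}[Proof of Theorem~\ref{thm:simon}]
Let $K$ be the set of vertices reached from $x$ by live paths that avoid $W$.
Then $z\notin K$. Let $A$ be the set of vertices of $W$ joined to $K$ by a
live edge, so that $y\in A$ exactly when $F_y$ occurs.

For a fixed set $K_0$, the event $K=K_0$ depends only on the edges that meet
$K_0$. Condition on $K$ and on the states of all edges that meet it. The
revealed live edges connect $K\cup A$, and no unrevealed edge meets $K$. By
(F1), the remaining edges have the measure of $G-K$ with $A$ identified into
one vertex. Moreover, $x\con z$ exactly when $z$ is connected to $A$ by these
edges.

Apply \eqref{eq:sub} to $G-K$ with an isolated source added. The conditional
probability of $x\con z$ is at most
\[
\sum_{y\in A}\tau_{G-K}(y,z)\le\sum_{y\in A}\tau_G(y,z).
\]
Taking expectations proves the first inequality. The second holds because
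$F_y$ implies $x\con y$.
\end{proof}

For Theorem~\ref{thm:further} we use the mixture argument on edges. Let $e=gu$
be a source edge. By (F1), the measure of $G$ is the mixture of those of $G-e$
and $G/e=(G-e)^u$, with weight $\pi=\Pr[e\text{ is live}]$ on the latter. As
$p_e$ increases from $0$ to $1$, so does $\pi$. Expectations of functions of
the partition into clusters are affine in $\pi$. Primes denote derivatives in
$\pi$, and
\[
\delta_y=\theta_y'=\theta_y(G/e)-\theta_y(G-e)\ge0 .
\]

\begin{proof}[Proof of Theorem~\ref{thm:further}(a)]
For vertices $x,y,z$ of an instance, possibly equal to $g$, define
\begin{align*}
Q_{xy}&=\tau_G(x,y)-\theta_x\theta_y,\\
L_G(x,y;z)&=(1+r\theta_z)\bigl(\tau_{G^z}(x,y)-\tau_G(x,y)\bigr)
-\theta_xC_{yz}-\theta_yC_{xz}.
\end{align*}
We prove $L_G\le0$ for all triples by induction on the number of edges.

If one of $x,y,z$ is $g$, then $L_G=0$ by \eqref{eq:response}. If none is $g$
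and the source is isolated, then $\theta_x=\theta_y=0$ and
$\tau_{G^z}(x,y)=\tau_G(x,y)$, so again $L_G=0$.

Otherwise choose a source edge $e=gu$ and vary $\pi$. By \eqref{eq:response}
and the induction hypothesis,
\[
Q_{xy}'(0)=\frac{L_{G-e}(x,y;u)}{1+r\theta_u(G-e)}\le0,
\qquad Q_{xy}''=-2\delta_x\delta_y\le0 .
\]
Hence
\begin{equation}\label{eq:Qmono}
Q_{xy}'\le0\quad\text{on }[0,1].
\end{equation}
The quantity $(1+r\theta_z)\tau_{G^z}(x,y)$ equals
\[
\E_G\bigl[(1+rI_z)\,\one[x\con y\text{ after identifying }z\text{ with }g]\bigr],
\]
so it is affine in $\pi$. Also $C_{yz}''=-2r\delta_y\delta_z$ by \eqref{eq:C}.
Therefore
\begin{align*}
L_G(x,y;z)''
&=-2r\delta_z\,\tau_G(x,y)'-2\delta_xC_{yz}'-2\delta_yC_{xz}'
+2r\delta_z(\theta_x\delta_y+\theta_y\delta_x)\\
&=-2r\delta_zQ_{xy}'-2\delta_xC_{yz}'-2\delta_yC_{xz}' .
\end{align*}
This is nonnegative, by \eqref{eq:Qmono} and because $C_{yz}$ and $C_{xz}$ are
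nonincreasing in the fields. So $L_G$ is convex in $\pi$. Its values at $0$
and $1$ are $L_{G-e}$ and $L_{G/e}$, which are nonpositive by induction. This
completes the induction.

It follows that \eqref{eq:Qmono} holds for every source edge of every
instance. Take $b$ as the source and lower the parameters of its edges to zero
one at a time. Then $Q_{xy}$ does not decrease, and it ends at
$\tau_{G-b}(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:further}(b)]
The case $x=y$ is trivial, so let $x\ne y$ and take $y$ as the source. Put
$Z=\sum_\omega q^{k(\omega)}\prod_{f\in\omega}w_f$. Raising $\beta_e$ by
$\varepsilon$ is the same as adding a parallel edge of coupling $\varepsilon$.
This multiplies $Z$ by $1+(\exp(\varepsilon)-1)(1+r\tau(u,v))/q$. Applying the
same observation to a source edge at $x$, we get
\[
\frac{\partial\log Z}{\partial\beta_e}=\frac{1+r\tau(u,v)}q,\qquad
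\frac{\partial\log Z}{\partial\lambda_x}=\frac{1+r\theta_x}q .
\]
Equality of mixed derivatives gives
$\partial\theta_x/\partial\beta_e=\partial\tau(u,v)/\partial\lambda_x$. Since
$Q_{uv}$ is nonincreasing in $\lambda_x$, \eqref{eq:response} yields
\[
q\,\frac{\partial\theta_x}{\partial\beta_e}\le\theta_uC_{vx}+\theta_vC_{ux}.
\]
By \eqref{eq:Cbound} and (F2), $C_{vx}\le\tau(v,x)$ and $C_{ux}\le\tau(u,x)$.
Finally, $\theta_u=\tau(u,y)$ and $\theta_v=\tau(v,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:further}(c)]
We show by induction on the number of edges that, for nodes $y,z$ of any
instance,
\begin{equation}\label{eq:tree}
\Cov(I_y,I_z)\le\sum_{v\in V}\theta_vB_v,
\qquad B_v=\tau_{G-g}(v,y)\,\tau_{G-g}(v,z).
\end{equation}
Both sides vanish if the source is isolated. Otherwise choose a source edge
$e=gu$. Then
\[
\Cov_G(I_y,I_z)=(1-\pi)\Cov_{G-e}(I_y,I_z)+\pi\Cov_{G/e}(I_y,I_z)
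+\pi(1-\pi)\delta_y\delta_z .
\]
The first covariance on the right is at most $\sum_v\theta_v(G-e)B_v$ by
induction. The second is at most $\sum_{v\ne u}\theta_v(G/e)B_v$. Indeed, it
vanishes if $u\in\{y,z\}$, and otherwise we use induction and
$\tau_{G-g-u}\le\tau_{G-g}$. By \eqref{eq:Cbound} in $G-e$, the last term is
at most $\pi B_u$. Since $\theta_u(G/e)=1$, the three contributions add up to
\eqref{eq:tree}.

If $x\in\{y,z\}$, the term $u=x$ of the claimed bound already equals the left
side. Otherwise take $x$ as the source. The left side is
$\theta_y\theta_z+\Cov(I_y,I_z)$. The first summand is the term $u=x$, and
\eqref{eq:tree} bounds the second by the remaining terms.
\end{proof}

\section{Proofs of Theorems~\ref{thm:local} and~\ref{thm:threshold}}
\label{app:results}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In $G^{S_R}$, the source separates the nodes at distance less than $R$ from
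all other nodes. By (F2) and (F3),
\[
\theta_x\le\theta_x^{[R+1]}\le\theta_x(G^{S_R\cup S_{R+1}})=\theta_x^{[R]} .
\]
Since $r\le1$, we have $J'(a)=q/((1+ra)(1-a))\ge q$. Every field is therefore
at least $qs$. The sets $S_j$ are disjoint, so \eqref{eq:sub},
\eqref{eq:Cbound}, \eqref{eq:response} and \eqref{eq:dr} give
\[
R\bigl(\theta_x^{[R]}-\theta_x\bigr)
\le\sum_{j=1}^R\bigl(\theta_x^{[j]}-\theta_x\bigr)
\le\sum_{u\in V}q\,\frac{\partial\theta_x}{\partial\lambda_u}
\le\frac1s\sum_{u\in V}\lambda_u\frac{\partial\theta_x}{\partial\lambda_u}
\le\frac{\theta_x}s .
\]

Now suppose that the ball induces a tree, and root it at $x$. Put $\eta_v=1$
at depth $R$. At smaller depths put
$\eta_v=p_v\oplus\bigoplus_{v'}(p_{vv'}\eta_{v'})$, where $v'$ ranges over the
children of $v$. Repeated use of (F3) gives $\eta_x=\theta_x^{[R]}$. By
induction on $t$, the order-one message from $v$ to its parent is at most
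$\eta_v$. Hence $\hat p^{(1)}_x(T)\le\eta_x$, and
Theorem~\ref{thm:hierarchy} gives the remaining inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Apply \eqref{eq:twoterminal} in $\mathbb G_S$, with $a$ the source and $b=o$.
For $q\le2$ the operation $\oplus$ is bounded by addition, so
$\theta_o(\mathbb G_S)\le\Phi_p(S)$. Together with (F2), this gives
\begin{equation}\label{eq:upper}
\theta^{\mathrm f}(p)\le\theta^{\mathrm w}(p)\le\varphi(p).
\end{equation}

For the other direction we follow \cite{DCT}. Work in $\mathbb G[\Lambda_M]$
with $M>m$ and $0<p<1$. Let $\mathcal A$ be the event
$o\con\Lambda_M\setminus\Lambda_m$, and let $\mathcal A_e$ be the event that
$\omega\cup\{e\}\in\mathcal A$. Write $\omega_e$ for the indicator that $e$ is
live. The event $\mathcal A_e$ is increasing, and
$\one_{\mathcal A}\,\omega_e=\one_{\mathcal A_e}\,\omega_e$. By (F2),
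$\Cov(\one_{\mathcal A},\omega_e)\ge p\Pr[\mathcal A_e\setminus\mathcal A]$.
Differentiating \eqref{eq:measure} therefore gives
\[
\frac{d}{dp}\Pr[\mathcal A]
=\frac1{p(1-p)}\sum_e\Cov(\one_{\mathcal A},\omega_e)
\ge4\sum_ep\,\Pr[\mathcal A_e\setminus\mathcal A].
\]

Let $X\subseteq\Lambda_m$ be the set of vertices not connected to
$\Lambda_M\setminus\Lambda_m$. Then $\mathcal A$ fails exactly when $o\in X$.
The event $X=S$ forces all edges leaving $S$ to be closed and does not involve
the edges inside $S$. Given this event, the edges inside $S$ have the measure
of $\mathbb G[S]$, by (F1) and (F3). If $o\in S$ and $e=uv$ with $u\in S$ and
$v\notin S$, then $\mathcal A_e\setminus\mathcal A$ occurs whenever $o\con u$
inside $S$. Hence
\[
\frac{d}{dp}\Pr[\mathcal A]\ge4\sum_{S\ni o}\Pr[X=S]\,\Phi_p(S)
\ge4\varphi(p)\bigl(1-\Pr[\mathcal A]\bigr).
\]
The function $\varphi$ is nondecreasing by (F2). Integrating, and letting $M$
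and then $m$ tend to infinity, gives
\begin{equation}\label{eq:lower}
\theta^{\mathrm f}(p')\ge1-\exp\bigl(-4(p'-p)\varphi(p)\bigr)
\qquad(p<p'\le1).
\end{equation}
Let $p^*=\sup\{p:\varphi(p)=0\}$. By \eqref{eq:upper}, both percolation
probabilities vanish below $p^*$. By \eqref{eq:lower} and \eqref{eq:upper},
both are positive above $p^*$.
\end{proof}

\section{Relation to Earlier Methods}\label{app:related}

\paragraph{Finite-history message passing.}
The truncation of histories in \eqref{eq:dmp} and the two comparison
inductions in Appendix~\ref{app:hierarchy} follow \cite{PK}. A related
hierarchy appears in \cite{AKL}. The new input is \eqref{eq:cavity}, which
replaces the use of the Harris inequality.

\paragraph{Two-coloring of clusters.}
Marking clusters with probability $1/q$ for real $q$ is the device of Chayes
and Machta \cite{CM}. At $q=2$ it recovers the Ising spins. In that case
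\eqref{eq:skew} is the original GHS inequality, and \eqref{eq:cond} follows
from the duplicate-variable inequalities of Lebowitz \cite{Leb}.

\paragraph{Induction over fields.}
Ding, Song and Sun \cite{DSS} proved an Ising inequality for fields of
arbitrary sign by an induction that reduces to special fields. Writing a
measure as a mixture of its conditionings is the basic step of localization
schemes \cite{CE}. Our argument shares these points of view. Its specific
ingredient is the convexity identity \eqref{eq:kappa}, which confines the use
of $q\le2$ to the seedless case.

\paragraph{Boundary influence.}
Dembo and Montanari \cite{DM} used the GHS inequality to bound boundary
influence by $O(1/R)$ for Ising models on trees. Theorem~\ref{thm:local} is in
the same spirit and applies to arbitrary networks.

\paragraph{Finite-volume thresholds.}
The quantity $\Phi_p(S)$ and the argument for \eqref{eq:lower} are due to
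Duminil-Copin and Tassion \cite{DCT}. At $q=1$, the characterization of the
threshold on general graphs appears in \cite{Tang}. For percolation and the
Ising model on trees, see Lyons \cite{Lyons}. The new step in
Theorem~\ref{thm:threshold} is \eqref{eq:upper}, which bounds a wired
probability by a sum of free ones.

\begin{thebibliography}{99}\small

\bibitem{KN} B. Karrer and M. E. J. Newman. Message passing approach for
general epidemic models. \emph{Phys. Rev. E} 82, 016101 (2010).

\bibitem{LS} A. Y. Lokhov and D. Saad. Scalable influence estimation without
sampling. arXiv:1912.12749.

\bibitem{PK} M. Po\v{z}ar and M. Kr\'esz. Fast and scalable influence
estimation in the Independent Cascade model: a unified framework.
arXiv:2610.32502 (2026).

\bibitem{FK} C. M. Fortuin and P. W. Kasteleyn. On the random-cluster model.
I. \emph{Physica} 57, 536--564 (1972).

\bibitem{Gbook} G. Grimmett. \emph{The Random-Cluster Model}. Springer (2006).

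\bibitem{Ham} J. M. Hammersley. Percolation processes: lower bounds for the
critical probability. \emph{Ann. Math. Statist.} 28, 790--795 (1957).

\bibitem{Simon} B. Simon. Correlation inequalities and the decay of
correlations in ferromagnets. \emph{Comm. Math. Phys.} 77, 111--126 (1980).

\bibitem{Gflows} G. Grimmett. Flows and ferromagnets. arXiv:math/0509127
(2005).

\bibitem{BK} J. van den Berg and H. Kesten. Inequalities with applications to
percolation and reliability. \emph{J. Appl. Probab.} 22, 556--569 (1985).

\bibitem{AKL} E. Abbe, S. Kulkarni and E. J. Lee. Nonbacktracking bounds on
the influence in independent cascade models. \emph{NeurIPS} (2017).

\bibitem{AN} M. Aizenman and C. M. Newman. Tree graph inequalities and
critical behavior in percolation models. \emph{J. Stat. Phys.} 36, 107--143
(1984).

\bibitem{KKT} D. Kempe, J. Kleinberg and \'E. Tardos. Maximizing the spread of
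influence through a social network. \emph{KDD} (2003).

\bibitem{BKahn} J. van den Berg and J. Kahn. A correlation inequality for
connection events in percolation. \emph{Ann. Probab.} 29, 123--126 (2001).

\bibitem{Fisher} M. E. Fisher. Critical temperatures of anisotropic Ising
lattices. II. General upper bounds. \emph{Phys. Rev.} 162, 480--485 (1967).

\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman. Concavity of
magnetization of an Ising ferromagnet in a positive external field.
\emph{J. Math. Phys.} 11, 790--795 (1970).

\bibitem{Leb} J. L. Lebowitz. GHS and other inequalities. \emph{Comm. Math.
Phys.} 35, 87--92 (1974).

\bibitem{Lieb} E. H. Lieb. A refinement of Simon's correlation inequality.
\emph{Comm. Math. Phys.} 77, 127--135 (1980).

\bibitem{JLS} J. Jiang, S. Lang and Y. Sun. A connection inequality for the
random-cluster model. arXiv:2610.26419 (2026).

\bibitem{Cont} Continuity of the phase transition for the random-cluster model
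with $1<q<2$. Preprint, arXiv:2612.37386 (2026).

\bibitem{Tree} Random cluster model on locally tree-like graphs for all
non-negative $q,w$. Preprint, arXiv:2612.19358 (2026).

\bibitem{Hag} O. H\"aggstr\"om. The random-cluster model on a homogeneous
tree. \emph{Probab. Theory Related Fields} 104, 231--253 (1996).

\bibitem{DCT} H. Duminil-Copin and V. Tassion. A new proof of the sharpness of
the phase transition for Bernoulli percolation and the Ising model.
\emph{Comm. Math. Phys.} 343, 725--745 (2016).

\bibitem{CM} L. Chayes and J. Machta. Graphical representations and cluster
algorithms II. \emph{Physica A} 254, 477--516 (1998).

\bibitem{DSS} J. Ding, J. Song and R. Sun. A new correlation inequality for
Ising models with external fields. \emph{Probab. Theory Related Fields} 186,
477--492 (2023).

\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for
proving mixing bounds for Markov chains. \emph{FOCS} (2022).

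\bibitem{DM} A. Dembo and A. Montanari. Ising models on locally tree-like
graphs. \emph{Ann. Appl. Probab.} 20, 565--592 (2010).

\bibitem{Tang} P. Tang. A note on some critical thresholds of Bernoulli
percolation. \emph{Electron. J. Probab.} 28 (2023).

\bibitem{Lyons} R. Lyons. The Ising model and percolation on trees and
tree-like graphs. \emph{Comm. Math. Phys.} 125, 337--353 (1989).

\end{thebibliography}

\end{document}
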